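# Optimal Anytime Regret over Subintervals for Symmetric Domains, Simplices and Three Experts

Claude

*Autonomous unpublished manuscript*

**Abstract** Strongly adaptive learning over partial intervals requires base learners whose regret on every subinterval $[q,s]$ of their lifetime is at most $C\sqrt s$. For losses with Euclidean gradient norm at most $G$ on a domain of diameter $D$, the existing analysis gives $C=\sqrt2\,GD$. In this paper, we determine how far this constant can be reduced. On every centrally symmetric convex domain, in every dimension, the optimal constant is $\lambda_2GD$, where $\lambda_2\approx0.781$ solves an explicit equation. We also find the exact constant for every probability simplex under the same gradient bound, and for three experts with losses in $[0,1]$, where it is $\lambda_3\approx0.943$. For the worst domain of diameter $D$, the constant lies between $0.924\,GD$ and $0.95\,GD$. One mirror descent algorithm attains all the upper bounds. The lower bounds persist, up to an error polynomially small in $\tau_1/\tau_2$, when only intervals of length at least $\tau_1$ within the first $\tau_2$ rounds are counted.

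**Keywords** online learning, partial intervals, anytime regret, lower bound, minimax constant

## 1 Introduction

In online convex optimization (OCO) [1], a learner chooses $\mathbf x_t$ from a convex set $\mathcal X$ and then pays $f_t(\mathbf x_t)$ for a convex function $f_t$ chosen by the environment. Learning with expert advice (LEA) is the case $\mathcal X=\Delta^N$ and $f_t(\mathbf x)=\langle\boldsymbol\ell_t,\mathbf x\rangle$ with $\boldsymbol\ell_t\in[0,1]^N$. When the environment changes, performance is measured on each interval by

$$\mathrm R(q,s)=\sum_{t=q}^sf_t(\mathbf x_t)-\min_{\mathbf u\in\mathcal X}\sum_{t=q}^sf_t(\mathbf u).$$

Strongly adaptive algorithms [2, 3] control this quantity by aggregating many instances of a base learner.

Wan, Tu and Zhang [4] reduce the number of instances when only lengths in $[\tau_1,\tau_2]$ matter. They discard the short instances, so an interval of interest is covered by two lifetimes instead of being partitioned into lifetimes. Each instance must therefore have small regret on every *subinterval* of its life. With rounds numbered from the birth of the instance, their inequality (B5) shows that scale-free online gradient descent (SOGD) [5] satisfies

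$$\mathrm R(q,s)\le\sqrt2\,D\sqrt{\delta+V_s},\qquad V_s=\sum_{t=1}^s\|\nabla f_t(\mathbf x_t)\|^2, \tag{1}$$

for an arbitrarily small parameter $\delta>0$. Their small-loss bounds for base learners have the same form: regret on $[q,s]$ is charged to rounds $1,\dots,s$. In the worst case, this is a guarantee

$$\mathrm R(q,s)\le C\sqrt s\qquad\text{for all }1\le q\le s. \tag{2}$$

Let $C^*$ be the infimum of the constants $C$ for which some algorithm guarantees (2). Let $C^*(\tau_1,\tau_2)\le C^*$ be the corresponding infimum when (2) is required only for intervals $[q,s]\subseteq[1,\tau_2]$ of length at least $\tau_1$, and the algorithm knows $\tau_1$ and $\tau_2$.

To state our results, let $Q(z)=\int_0^ze^{u^2/2}\,du$. For $N\ge2$, let $\lambda_N$ be the positive solution of

$$\lambda e^{-\lambda^2/2}Q(\lambda)=1-1/N. \tag{3}$$

Thus $\lambda_2\approx0.7812$ and $\lambda_3\approx0.9425$. We prove the following, where $G$ bounds the Euclidean norm of the gradients.

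- For OCO on any centrally symmetric domain of diameter $D$, $C^*=\lambda_2GD$.
- For OCO on $\Delta^N$, $C^*=\lambda_N\sqrt{N/(N-1)}\,G$.
- For LEA with $N\le3$ experts, $C^*=\lambda_N$.
- The supremum of $C^*$ over domains of diameter $D$, in all dimensions, lies between $0.924\,GD$ and $0.95\,GD$.

In the first three cases, $C^*(\tau_1,\tau_2)$ converges to $C^*$ polynomially fast in $\tau_1/\tau_2$. Prior knowledge of a wide range of lengths is therefore worth almost nothing for (2). We also obtain the same leading constants with $V_s$ in place of $G^2s$.

These results concern the guarantee of a single instance. They do not address the $\sqrt{\log(\tau_2/\tau_1)}$ cost of aggregation in [4].

## 2 Related Work

Regret on intervals was studied by Hazan and Seshadhri [6]. Daniely et al. [2] and Jun et al. [3] obtained bounds proportional to $\sqrt{s-q+1}$ up to logarithmic factors, and some overhead is unavoidable [7]. Recent work adapts such bounds to gradient variation [8] and movement costs [9], without seeking exact constants. Adamskiy et al. [10] characterized interval regret exactly for the mix loss, which does not cover linear losses.

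Exact constants for linear losses are known for regret on the whole sequence with a fixed or geometric horizon [11–14]. The closest work is that of Harvey et al. [15]. They showed that the optimal bound on $\mathrm R(1,s)$, holding for all $s$ with two experts, is $\frac\gamma2\sqrt s$. Here $\gamma\approx1.3069$ is Davis' constant [16]. Table 1 compares our results with the best bounds on $C^*$ that we know from the literature.

**Table 1** Bounds on the optimal constant $C^*$ in (2).

| Setting | Lower bound from [15] | Upper bound from (1) | This work |
|---|---|---|---|
| OCO, symmetric domain | $0.653\,GD$ | $\sqrt2\,GD$ | exactly $\lambda_2GD$ |
| OCO, $\Delta^N$ | $0.924\,G$ | $2G$ | exactly $\lambda_N\sqrt{N/(N-1)}\,G$ |
| LEA, three experts | $0.653$ | $1.633$ | exactly $\lambda_3$ |
| OCO, worst domain | $0.653\,GD$ | $\sqrt2\,GD$ | between $0.924\,GD$ and $0.95\,GD$ |

Several of our tools come from earlier work.

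- The potential function appears in [15, 17, 18], and playing its discrete derivative follows [15]. Its integral representation is in the spirit of Squint [19].
- The reduction from vectors to one dimension follows McMahan and Orabona [20].
- The update is a form of dual-stabilized mirror descent [21]. Clipping the state to obtain interval guarantees was used in [22].
- Random walks that move the leading expert against all others appear in [12, 13, 23]. Stopping at a square-root boundary is the method of [15].

The main new steps are a reflected version of this walk, which accounts for intervals that start late, and a bound on the Bregman diameter that matches it exactly.

## 3 Main Results

We first describe the algorithm, and then give the upper and lower bounds. All norms are Euclidean. We write $\hat{\mathbf y}=\mathbf y/\|\mathbf y\|$, with $\hat{\mathbf 0}=\mathbf 0$.

### 3.1 Algorithms

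The algorithm is given a point $\mathbf o\in\mathcal X$ and a radius $r$ such that $\|\mathbf x-\mathbf o\|\le r$ on $\mathcal X$. By translation and scaling, we describe it for $\mathbf o=\mathbf 0$ and $r=G=1$.

**The Potential.** Define

$$M(z)=e^{z^2/2}-zQ(z),\qquad F_v(y)=\sqrt v\,M(y/\sqrt v),\qquad F_0(0)=0.$$

For a vector, let $F_v(\mathbf y)=F_v(\|\mathbf y\|)$. The function $M$ is even, with $M(0)=1$ and $M'=-Q$. Its unique positive zero is $\gamma$. Equation (3) is equivalent to

$$(N-1)M(\lambda)=\lambda Q(\lambda), \tag{4}$$

so $\lambda_N$ is unique and increases to $\gamma$ as $N\to\infty$. We also define

$$c(\lambda)=\frac{e^{\lambda^2/2}}{Q(\lambda)},\qquad c_N=c(\lambda_N)=\frac{N}{N-1}\lambda_N,$$

and note that $c(\gamma)=\gamma$.

**The Regularizer.** Fix $\lambda\in(0,\gamma]$ and let $\mu=1/Q(\lambda)$. Let $\psi$ be the convex conjugate of $\mathbf z\mapsto-\mu F_1(\mathbf z)$. The latter function has gradient $\mu Q(\|\mathbf z\|)\hat{\mathbf z}$. Its Hessian has eigenvalues $\mu e^{\|\mathbf z\|^2/2}$ and $\mu Q(\|\mathbf z\|)/\|\mathbf z\|$, both at least $\mu$. Hence $\psi$ is strictly convex and $(1/\mu)$-smooth, and

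$$\|\mathbf w\|=\mu Q(z)\quad\Longrightarrow\quad\psi(\mathbf w)=\mu e^{z^2/2},\quad\nabla\psi(\mathbf w)=z\hat{\mathbf w}. \tag{5}$$

On the unit ball we have $z\le\lambda$, so $\psi\le c(\lambda)$ there.

**Algorithm 1** Mirror descent for subintervals

**Input:** $\lambda$, and a choice of the basic or the adaptive version.

Set $\mathbf y_0=\mathbf w_0=\mathbf 0$. Set $v_0=0$ (basic) or $v_0=1$ (adaptive). For $t=1,2,\dots$:

1. In the basic version, play $\mathbf x_t=\frac\mu2\big[F_t(\|\mathbf y_{t-1}\|-1)-F_t(\|\mathbf y_{t-1}\|+1)\big]\hat{\mathbf y}_{t-1}$. In the adaptive version, play $\mathbf x_t=\mathbf w_{t-1}$.
2. Observe $\mathbf g_t=-\nabla f_t(\mathbf x_t)$. Set $h_t=1$ (basic) or $h_t=\|\mathbf g_t\|$ (adaptive), and $v_t=v_{t-1}+h_t^2$.
3. Set $\mathbf w_t=\operatorname{argmax}_{\mathbf w\in\mathcal X}\{\langle\mathbf y_{t-1}+\mathbf g_t,\mathbf w\rangle-\sqrt{v_t}\,\psi(\mathbf w)\}$.
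4. Set $\mathbf y_t=\sqrt{v_t}\,\nabla\psi(\mathbf w_t)$.

**Remark.** Each round uses one gradient and one Bregman projection. On the unit ball, steps 3 and 4 simply clip $\mathbf y_{t-1}+\mathbf g_t$ to norm at most $\lambda\sqrt{v_t}$.

### 3.2 General Regret Bounds

**Assumption 1.** The domain $\mathcal X\subset\mathbb R^d$ is compact and convex. Each $f_t$ is convex, with $\|\nabla f_t\|\le G$ on $\mathcal X$.

**Assumption 2.** There is $\mathbf o\in\mathcal X$ such that, for all $\mathbf w,\mathbf u\in\mathcal X$,

$$\|\mathbf w-\mathbf o\|\le r,\qquad\langle\mathbf w-\mathbf o,\mathbf u-\mathbf o\rangle\ge-\frac{r^2}{N-1}.$$

**Theorem 1.** (Upper Bound) Under Assumption 1, the basic version of Algorithm 1 plays in $\mathcal X$ and has the following guarantees for all $1\le q\le s$.

(a) Under Assumption 2, with $\lambda=\lambda_N$, we have $\mathrm R(q,s)\le c_NrG\sqrt s$.

(b) Suppose $\mathcal X$ has diameter $D$. Take $\mathbf o$ to be the center of its smallest enclosing ball, $r=D/\sqrt2$ and $\lambda=1.085$. Then $\mathrm R(q,s)\le0.95\,GD\sqrt s$.

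### 3.3 Lower Bounds

**Assumption 3.** The domain $\mathcal X$ contains a regular simplex with $N\ge2$ vertices and circumradius $r$.

**Theorem 2.** (Lower Bound) There are $A_N,\kappa_N>0$, depending only on $N$, such that under Assumptions 1 and 3, for all integers $1\le\tau_1\le\tau_2$,

$$C^*(\tau_1,\tau_2)\ge\big(c_N-A_N(\tau_1/\tau_2)^{\kappa_N}\big)\,rG.$$

In particular, $C^*\ge c_NrG$. The proof uses only linear losses whose gradients are zero, or have norm $G$ and are parallel to a line from the center of the simplex to a vertex.

The theorem also covers the expected regret of randomized algorithms on fixed loss sequences. For linear losses, each decision can be replaced by its mean.

Combining Theorems 1 and 2 gives the following corollaries.

**Corollary 1.** Under Assumption 1:

(a) If $\mathcal X$ is centrally symmetric with diameter $D$, then $C^*=\lambda_2GD$.

(b) If $\mathcal X=\Delta^N$, then $C^*=\lambda_N\sqrt{N/(N-1)}\,G$. The same holds for the set of $N\times N$ positive semidefinite matrices of trace one, with the Frobenius norm.

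(c) The supremum of $C^*$ over all dimensions and all domains of diameter $D$ lies in $[\gamma GD/\sqrt2,\ 0.95\,GD]$.

**Corollary 2.** For LEA with $N\in\{2,3\}$ experts, $C^*=\lambda_N$.

In Corollary 1(a), (b) and Corollary 2, Theorem 2 also gives $C^*(\tau_1,\tau_2)=C^*\big(1-O((\tau_1/\tau_2)^{\kappa_N})\big)$. The next result isolates the cost of allowing intervals to start late.

**Corollary 3.** Suppose Assumptions 1, 2 and 3 hold with the same $N$ and $r$. If (2) is required only for $q=1$, the optimal constant is $\gamma rG$. Subintervals therefore cost a factor of exactly $c_N/\gamma$.

**Remark.** This factor is about $1.195$ for $N=2$ and $1.082$ for $N=3$, and it tends to $1$ as $N\to\infty$. For two experts, the constant for $q=1$ is the result of [15].

### 3.4 Problem-dependent Regret Bounds

The same leading constants can replace the one in (1).

**Theorem 3.** (Problem-dependent Bound) In either case of Theorem 1, the adaptive version of Algorithm 1 satisfies, for all $1\le q\le s$,

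$$\mathrm R(q,s)\le c(\lambda)\,r\sqrt{G^2+V_s}+rG\log_2(1+V_s/G^2).$$

Conversely, under Assumptions 1 and 3, no algorithm guarantees $\mathrm R(q,s)\le c\,r\sqrt{V_s}+o(\sqrt s)$ for all $q\le s$ with $c<c_N$.

**Remark.** On symmetric domains, the leading term is $\lambda_2D\sqrt{V_s}$, and it is optimal. Unlike SOGD, this algorithm needs to know $G$.

## 4 Theoretical Analysis

Throughout, we normalize $r=G=1$. Both the upper and the lower bounds use the following lemma, which is proved in Section 4.3.

**Lemma 1.** Let $h>0$, $\|\mathbf g\|\le h$ and $\rho=\|\mathbf y\|$. Suppose that $v>0$ or $v=\rho=0$, and put

$$\xi=\frac{F_{v+h^2}(\rho-h)-F_{v+h^2}(\rho+h)}{2h}.$$

Then

$$F_{v+h^2}(\mathbf y+\mathbf g)\ge F_v(\mathbf y)-\xi\langle\mathbf g,\hat{\mathbf y}\rangle. \tag{6}$$

If $v>0$ and $z=\rho/\sqrt v$, then also

$$\xi\ge0,\qquad0\le Q(z)-\xi\le\frac{h^2}{2v}\,ze^{z^2/2}, \tag{7}$$

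$$\frac{F_{v+1}(\rho+1)+F_{v+1}(\rho-1)}2\le F_v(\rho)+\frac{(1+z^2)e^{z^2/2}}{8v^{3/2}}. \tag{8}$$

### 4.1 Proof of Theorem 1 and the Upper Bound in Theorem 3

Take $\mathbf o=\mathbf 0$ and write $c=c(\lambda)$. Let

$$B(\mathbf u,\mathbf w)=\psi(\mathbf u)-\psi(\mathbf w)-\langle\nabla\psi(\mathbf w),\mathbf u-\mathbf w\rangle.$$

By (5), for all $\mathbf u,\mathbf w\in\mathbb R^d$ and $v>0$, with $\mathbf y=\sqrt v\,\nabla\psi(\mathbf w)$,

$$\sqrt v\,\big(c-B(\mathbf u,\mathbf w)\big)=\sqrt v\,\big(c-\psi(\mathbf u)\big)+\langle\mathbf y,\mathbf u\rangle+\mu F_v(\mathbf y). \tag{9}$$

**Lemma 2.** In both cases of Theorem 1, $B(\mathbf u,\mathbf w)\le c$ for all $\mathbf u,\mathbf w\in\mathcal X$.

*Proof.* Consider case (a). Let $\beta=1/(N-1)$ and $\|\mathbf w\|=\mu Q(z)$, so that $0\le z\le\lambda$. If $z=0$, then (9) gives $c-B\ge\mu>0$. Otherwise, (9) with $v=1$ and Assumption 2 give

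$$c-B(\mathbf u,\mathbf w)\ge\mu M(z)-\frac{\beta z}{\mu Q(z)}.$$

It suffices to show that $\mu^2Q(z)M(z)/z\ge\beta$. By (4), equality holds at $z=\lambda$. Moreover,

$$\Big(\frac{QM}{z}\Big)'=\frac{M\,(ze^{z^2/2}-Q)-zQ^2}{z^2}\le0.$$

The inequality holds because $M\le1$ and

$$0\le ze^{z^2/2}-Q=\int_0^zu^2e^{u^2/2}\,du\le z^2Q\le zQ^2.$$

In case (b), Jung's theorem [24] says that a compact set of diameter $D$ has a smallest enclosing ball of radius at most $D/\sqrt2$, centered in its convex hull. So the choices of $\mathbf o$ and $r$ are valid, and $D=\sqrt2$ after normalization. Smoothness gives

$$B(\mathbf u,\mathbf w)\le\frac{\|\mathbf u-\mathbf w\|^2}{2\mu}\le Q(\lambda).$$

For $\lambda=1.085$, we have $Q(\lambda)\approx1.34141$ and $e^{\lambda^2/2}\approx1.80149$. Hence $Q(\lambda)<c\approx1.34298<0.95\sqrt2$. ∎

Fix $\mathbf u\in\mathcal X$ and define $\Psi_t=\sqrt{v_t}\,(c-B(\mathbf u,\mathbf w_t))$. By Lemma 2,

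$$0\le\Psi_t\le c\sqrt{v_t}. \tag{10}$$

Let $\tilde{\mathbf w}_t\in\mathbb R^d$ satisfy $\sqrt{v_t}\,\nabla\psi(\tilde{\mathbf w}_t)=\mathbf y_{t-1}+\mathbf g_t$. Step 3 makes $\mathbf w_t$ the Bregman projection of $\tilde{\mathbf w}_t$ onto $\mathcal X$. Hence $B(\mathbf u,\mathbf w_t)\le B(\mathbf u,\tilde{\mathbf w}_t)$.

Let $\xi_t$ be the quantity in Lemma 1 for $(v,h,\mathbf y)=(v_{t-1},h_t,\mathbf y_{t-1})$. Rounds with $h_t=0$ change nothing and can be ignored. Using (9), (6) and $\psi(\mathbf u)\le c$, we obtain

$$\begin{aligned}\Psi_t&\ge\sqrt{v_t}\,(c-\psi(\mathbf u))+\langle\mathbf y_{t-1}+\mathbf g_t,\mathbf u\rangle+\mu F_{v_t}(\mathbf y_{t-1}+\mathbf g_t)\\&\ge\Psi_{t-1}+\langle\mathbf g_t,\mathbf u-\mu\xi_t\hat{\mathbf y}_{t-1}\rangle.\end{aligned} \tag{11}$$

When $v_{t-1}>0$, (5) gives $\mathbf w_{t-1}=\mu Q(z)\hat{\mathbf y}_{t-1}$, where $z=\|\mathbf y_{t-1}\|/\sqrt{v_{t-1}}\le\lambda$.

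In the basic version, $\mathbf x_t=\mu\xi_t\hat{\mathbf y}_{t-1}$. We have $\mathbf x_1=\mathbf 0$, and by (7) each later $\mathbf x_t$ lies between $\mathbf 0$ and $\mathbf w_{t-1}$. Thus $\mathbf x_t\in\mathcal X$. Convexity of $f_t$ and (11) give

$$\sum_{t=q}^s\big(f_t(\mathbf x_t)-f_t(\mathbf u)\big)\le\Psi_s-\Psi_{q-1}. \tag{12}$$

Together with (10), this proves Theorem 1.

In the adaptive version, $\mathbf x_t=\mathbf w_{t-1}$. By (7), replacing $\mu\xi_t\hat{\mathbf y}_{t-1}$ by $\mathbf x_t$ in (11) costs at most

$$\frac{\lambda c}{2}\cdot\frac{h_t^3}{v_{t-1}}.$$

The function $\lambda c(\lambda)=1/\int_0^1e^{\lambda^2(u^2-1)/2}du$ is increasing, so $\lambda c\le\gamma^2<2$. Since $h_t\le1\le v_{t-1}$, the cost is at most $h_t^2/v_{t-1}\le\log_2(v_t/v_{t-1})$. Summing over $t$ and applying (10) proves the upper bound in Theorem 3. ∎

### 4.2 Proof of Theorem 2

The idea is as follows. Suppose the learner satisfies (2) and one vertex is ahead of all the others by $C\sqrt s$. Then the regret against the others is nonpositive, and their intervals can be restarted at no cost. We repeat this along a random walk.

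Let $\beta=1/(N-1)$, $\lambda=\lambda_N$ and $\mu=1/Q(\lambda)$. Translate the simplex so that its vertices $\mathbf p_1,\dots,\mathbf p_N$ satisfy

$$\|\mathbf p_i\|=1,\qquad\langle\mathbf p_i,\mathbf p_j\rangle=-\beta\quad(i\ne j),\qquad\sum_i\mathbf p_i=\mathbf 0.$$

Losses have the form $f_t(\mathbf x)=-\langle\mathbf g_t,\mathbf x\rangle$. The letter $A$ denotes positive constants that depend only on $N$ and may change from line to line.

Suppose a deterministic algorithm guarantees (2) with $0<C<c_N$ on all intervals in $[1,\tau_2]$ of length at least $\tau_1$. Put

$$l=\frac{C}{1+\beta},\qquad\epsilon=\lambda-l=\frac{c_N-C}{1+\beta},\qquad m=\max\{\tau_1,\lceil4/\epsilon^2\rceil\}.$$

Since $\epsilon<2$, we have $m\le8\tau_1/\epsilon^2$. We will find $a>0$, depending only on $N$, such that

$$\epsilon\le A(m/\tau_2)^a. \tag{13}$$

This gives $\epsilon^{1+2a}\le A(\tau_1/\tau_2)^a$, which proves the theorem with $\kappa_N=a/(1+2a)$. Inequality (13) is trivial when $\tau_2<m$, so assume $\tau_2\ge m$.

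**Removing the length restriction.** Any loss sequence can be continued by $\tau_1$ zero losses. Hence $\mathrm R(q,s)\le C\sqrt{s+m}$ for all $q\le s\le\tau_2-m$.

Renumber these rounds as $t=m+1,\dots,\tau_2$. Let $W_t(j)$ be the largest regret against $\mathbf p_j$ on an interval ending at $t$, with the empty interval allowed. Then $W_m(j)=0$ and

$$W_t(j)\ge W_{t-1}(j)+\langle\mathbf g_t,\mathbf p_j-\mathbf x_t\rangle,\qquad0\le W_t(j)\le C\sqrt t. \tag{14}$$

**The random losses.** We maintain an index $i_t$ and an integer $Y_t\ge0$, starting from $Y_m=0$ and an arbitrary $i_m$.

- If $Y_{t-1}=0$, draw $i_t$ uniformly. Set $\mathbf g_t=\mathbf p_{i_t}$ and $\tilde Y_t=1$.
- If $Y_{t-1}>0$, keep $i_t=i_{t-1}$ and draw a fair sign $\varsigma_t$. Set $\mathbf g_t=\varsigma_t\mathbf p_{i_t}$ and $\tilde Y_t=Y_{t-1}+\varsigma_t$.

If $\tilde Y_t\ge l\sqrt t+1$, call $t$ a *restart* and set $Y_t=\tilde Y_t-1$. Otherwise, set $Y_t=\tilde Y_t$. Let $K_t$ count the restarts up to time $t$, and let $\mathcal F_t$ be the history.

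By induction, $Y_t<l\sqrt t+1$. Because $\epsilon\sqrt t\ge2$, it follows that

$$Y_t\le\tilde Y_t\le\lambda\sqrt t,\qquad\text{and}\qquad Y_t\ge l\sqrt t\ \text{ at every restart}. \tag{15}$$

**Lemma 3.** Every stopping time $\sigma\in[m,\tau_2]$ satisfies $\mathbb E[K_\sigma+Y_\sigma]\le C\,\mathbb E\sqrt\sigma$.

*Proof.* Let $\zeta_t=K_t-\sum_{k=m+1}^t\langle\mathbf g_k,\mathbf x_k\rangle$. We claim that

$$W_t(j)\ge\zeta_t+Y_t\langle\mathbf p_{i_t},\mathbf p_j\rangle\qquad\text{for all }j. \tag{16}$$

This holds at $t=m$. Suppose it holds at $t-1$. Since $Y_{t-1}\mathbf p_{i_{t-1}}+\mathbf g_t=\tilde Y_t\mathbf p_{i_t}$, (14) gives

$$W_t(j)\ge\zeta_{t-1}-\langle\mathbf g_t,\mathbf x_t\rangle+\tilde Y_t\langle\mathbf p_{i_t},\mathbf p_j\rangle.$$

If $t$ is not a restart, this is (16).

At a restart, $\zeta$ gains one and $Y$ loses one, so (16) still holds for $j=i_t$. In particular, $\zeta_t+Y_t\le C\sqrt t$. For $j\ne i_t$, (15) then gives

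$$\zeta_t-\beta Y_t\le C\sqrt t-(1+\beta)l\sqrt t=0\le W_t(j).$$

This proves (16).

Consequently, $\zeta_t+Y_t\le C\sqrt t$ at all times. Since $\mathbb E[\mathbf g_t\mid\mathcal F_{t-1}]=\mathbf 0$, optional stopping gives $\mathbb E\zeta_\sigma=\mathbb EK_\sigma$, and the lemma follows. ∎

**Counting restarts.** Let $Z_t=F_t(Y_t)$. By (15) and (4),

$$\beta\lambda Q(\lambda)\sqrt t=M(\lambda)\sqrt t\le Z_t\le\sqrt t. \tag{17}$$

Given $\mathcal F_{t-1}$, the mean of $F_t(\tilde Y_t)$ is the average of $F_t(Y_{t-1}+1)$ and $F_t(Y_{t-1}-1)$. This is also true at $Y_{t-1}=0$, because $F_t$ is even. By (8), this mean is at most $Z_{t-1}+A(t-1)^{-3/2}$.

A restart adds $F_t(\tilde Y_t-1)-F_t(\tilde Y_t)$, which is at most $Q(\lambda)$ by (15). Hence, for every integer $n\in[m,\tau_2]$ and stopping time $\sigma\in[n,\tau_2]$,

$$\mathbb E[Z_\sigma\mid\mathcal F_n]\le\sqrt n+A+Q(\lambda)\,\mathbb E[K_\sigma-K_n\mid\mathcal F_n]. \tag{18}$$

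Define $X_t=\mu Z_t+Y_t-C\sqrt t$. Combining (18) for $n=m$ with Lemma 3 gives

$$\mathbb EX_\sigma\le A\sqrt m. \tag{19}$$

On the other hand, $X_t\ge-C\sqrt t$ at all times. At a restart, (15) and (17) give

$$X_t\ge\big(\beta\lambda+l-(1+\beta)l\big)\sqrt t=\beta\epsilon\sqrt t. \tag{20}$$

It remains to stop at a late restart.

**Choosing the stopping time.** Let $J\ge0$ be the largest integer with $16^Jm\le\tau_2$. Put $n_k=4^{J+k}m$ for $0\le k\le J$. Let $\omega$ be the first restart after time $n_0$, with $\omega=\infty$ if there is none. Define

$$\sigma=\min\{\omega,n_J\},\qquad b_k=\sqrt{n_k}\,\Pr(\omega>n_k).$$

On the event $\{\omega>n_k\}$, at most one restart occurs in $(n_k,\sigma]$. Apply (18) with $n=n_k$ and the stopping time $\max\{\sigma,n_k\}$. Together with (17), this gives

$$\mathbb E\big[\sqrt\sigma\,\mathbf 1\{\omega>n_k\}\big]\le A\,b_k.$$

The numbers $\sqrt{n_j}$ double at each step, so

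$$\sum_{j=k}^J\sqrt{n_j}\,\mathbf 1\{\omega>n_j\}\le2\sqrt\sigma\,\mathbf 1\{\omega>n_k\}.$$

Thus $S_k=\sum_{j=k}^Jb_j$ satisfies $S_k\le A_1b_k$ for a constant $A_1\ge2$ that depends only on $N$.

Put $\vartheta=1-1/A_1\in[1/2,1)$. Then $S_{k+1}=S_k-b_k\le\vartheta S_k$. Since $b_0=\sqrt{n_0}$, we obtain

$$b_J\le A_1\vartheta^J\sqrt{n_0}.$$

Now (19) and (20) yield

$$A\sqrt m\ge\mathbb EX_\sigma\ge\beta\epsilon\sqrt{n_0}\,\Pr(\omega\le n_J)-Cb_J\ge\beta\epsilon\sqrt{n_0}-(\beta\epsilon+C)\,b_J.$$

Dividing by $\sqrt{n_0}=2^J\sqrt m$ gives $\epsilon\le A\vartheta^J$. Since $16^{J+1}>\tau_2/m$, inequality (13) follows with $a=\log_{16}(1/\vartheta)$. ∎

### 4.3 Proof of Lemma 1

Let $\nu(d\theta)=d\theta/(\sqrt{2\pi}\,\theta^2)$ on $\mathbb R$. Then

$$F_v(y)=\int\big(1-e^{-v\theta^2/2}\cosh\theta y\big)\,\nu(d\theta). \tag{21}$$

Indeed, for $v>0$ both sides are even in $y$, equal $\sqrt v$ at $y=0$, and have second derivative $-v^{-1/2}e^{y^2/(2v)}$. For $v=y=0$, both sides vanish. It follows from (21) that

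$$\xi=\int e^{-v\theta^2/2}\,\theta\sinh(\theta\rho)\,\phi(\theta h)\,\nu(d\theta),\qquad\phi(u)=e^{-u^2/2}\,\frac{\sinh u}{u}. \tag{22}$$

Put $\alpha=\langle\mathbf g,\hat{\mathbf y}\rangle/h\in[-1,1]$. Then

$$\|\mathbf y+\mathbf g\|^2\le\tfrac{1+\alpha}2(\rho+h)^2+\tfrac{1-\alpha}2(\rho-h)^2.$$

The function $w\mapsto\cosh(\theta\sqrt w)$ is nondecreasing and convex on $[0,\infty)$, since its power series has nonnegative coefficients. Therefore

$$\cosh(\theta\|\mathbf y+\mathbf g\|)\le\cosh\theta\rho\,\cosh\theta h+\alpha\sinh\theta\rho\,\sinh\theta h.$$

Substituting this into (21) and using $\cosh u\le e^{u^2/2}$ proves (6).

For (7), note that $\max\{0,1-u^2/2\}\le\phi(u)\le1$. Replacing $\phi$ by $1$ in (22) gives $-F_v'(\rho)=Q(z)$. Replacing it by $\theta^2$ gives $-F_v'''(\rho)=ze^{z^2/2}/v$. These two identities prove (7).

Finally, the left side of (8) minus $F_v(\rho)$ equals

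$$\int e^{-v\theta^2/2}\cosh(\theta\rho)\,\big(1-e^{-\theta^2/2}\cosh\theta\big)\,\nu(d\theta).$$

We have $\cosh\theta\ge1+\theta^2/2$, and $e^{-x}(1+x)\ge1-x^2/2$ for $x\ge0$. So the last factor is at most $\theta^4/8$. The integral is then at most $-F_v''''(\rho)/8$, which is the error term in (8). ∎

### 4.4 Proof of the Corollaries and the Converse in Theorem 3

**Corollary 1.** A centrally symmetric domain satisfies Assumptions 2 and 3 with $N=2$ and $r=D/2$. This proves (a).

For $\Delta^N$, take $\mathbf o=\mathbf 1/N$ and $r^2=1-1/N$. Then

$$\langle\mathbf w-\mathbf o,\mathbf u-\mathbf o\rangle=\langle\mathbf w,\mathbf u\rangle-\frac1N\ge-\frac{r^2}{N-1},$$

so both assumptions hold. The same calculation applies to matrices, with $\mathbf o=I/N$ and the diagonal matrices as the simplex. This proves (b).

For the lower bound in (c), rescale $\Delta^N$, which has diameter $\sqrt2$, and let $N\to\infty$. The upper bound is Theorem 1(b).

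**Corollary 2.** Subtracting the mean coordinate from $\boldsymbol\ell_t$ does not change the regret. The squared norm of the centered vector is convex in $\boldsymbol\ell_t$, so it is at most $\max_kk(N-k)/N$. For $N\le3$, this equals $1-1/N$. We may therefore take $G=r=\sqrt{1-1/N}$, and Theorem 1 gives the constant $c_NrG=\lambda_N$.

The gradients used in Theorem 2 are the centered versions of $\mathbf 0$, $\mathbf e_i$ and $\mathbf 1-\mathbf e_i$, where $\mathbf e_i$ is a standard basis vector. All of these are valid loss vectors, so the lower bound also applies.

**Corollary 3.** Run the basic version with $\lambda=\gamma$. Inequality (12) does not use Lemma 2. Since $\Psi_0=0$ and $\Psi_s\le\gamma\sqrt s$, we obtain $\mathrm R(1,s)\le\gamma\sqrt s$.

For the converse, run the random losses of Section 4.2 from time $0$, without restarts. The regret against $\mathbf p_{i_t}$ on $[1,t]$ is $Y_t$ plus a martingale with mean zero. A guarantee $\mathrm R(1,s)\le C\sqrt s$ therefore implies $\mathbb EY_\sigma\le C\,\mathbb E\sqrt\sigma$ for all bounded stopping times. By Fatou's lemma, this extends to all finite stopping times.

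Attaching an independent fair sign to each excursion turns $Y$ into a simple random walk $U$. Davis' theorem [16], also proved in [15], states that $\gamma$ is the smallest constant $C$ such that $\mathbb E|U_\sigma|\le C\,\mathbb E\sqrt\sigma$ for all stopping times. Hence $C\ge\gamma$.

**Converse in Theorem 3.** Suppose such a guarantee holds, and choose $c'$ with $\max\{c,0\}<c'<c_N$. Since $V_s\le s$, there is $\tau_1$ such that $\mathrm R(q,s)\le c'\sqrt s$ whenever $s\ge\tau_1$. Then $C^*(\tau_1,\tau_2)\le c'$ for every $\tau_2\ge\tau_1$. This contradicts Theorem 2 as $\tau_2\to\infty$. ∎

## 5 Conclusions

We have determined the optimal constant in the anytime subinterval guarantee for all centrally symmetric domains and all probability simplices under a Euclidean gradient bound, and for LEA with up to three experts. On symmetric domains, the constant $\sqrt2$ in the analysis of Wan et al. [4] can be lowered to $\lambda_2\approx0.781$ and no further. Knowing a wide range of interval lengths does not change this limit.

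Two questions remain open. For the worst domain of a given diameter, our bounds differ by less than three percent but do not match. For four or more experts, the largest centered loss vectors no longer point along vertex directions, so our argument does not give the exact constant.
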